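# Möbius Functions on Chains and the Minimax Regret of Submodular Minimization on Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner repeatedly chooses an ideal of a poset with $n$ elements, width $w$ and $N$ ideals, and pays the value of a $[0,1]$-valued submodular function. An adversary fixes the $T$ functions in advance. If only the value paid is observed, we show that the minimax regret is $\min\{T,\sqrt{nT}\}$ up to a factor polynomial in $w$ and $\log(2nT)$. This upper bound is nonconstructive. It implies that Lipschitz submodular losses on $[0,1]^d$ admit bandit regret $T^{2/3}$, the one-dimensional rate, up to factors polynomial in $d$, $\log T$ and the Lipschitz constant. If each function is revealed after play, the minimax regret is $\min\{T,\sqrt{T\log N}\}$ up to an absolute constant, and a polynomial-time algorithm attains this order. The proofs use Möbius functions of chains to give sparse representations of the ideals of an arbitrary poset.

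## 1. Introduction

Throughout, $P=(V,\preceq)$ is a poset on $n\ge1$ elements and $\mathcal I(P)$ is the family of its *ideals*, that is, its downward closed subsets. By Birkhoff's theorem, every distributive lattice of height $n$ has this form. We write $N=|\mathcal I(P)|$ and let $w$ be the *width* of $P$, the largest size of an antichain. By Dilworth's theorem, $V$ can be partitioned into chains $C_1,\dots,C_w$. We have

$$\max\{2^w,\,n+1\}\le N\le (n+1)^w. \tag{1.1}$$

A function $f:\mathcal I(P)\to\mathbb R$ is *submodular* if

$$f(I)+f(J)\ge f(I\cup J)+f(I\cap J)\qquad(I,J\in\mathcal I(P)), \tag{1.2}$$

and *modular* if equality always holds. When $P$ is a disjoint union of $d$ chains, the submodular functions are the $d$-dimensional Monge arrays. We write $\chi_X$ for the characteristic vector of $X$, put $x(X)=\sum_{v\in X}x(v)$, and take $\log$ to base 2.

In his study of the dual greedy polyhedra of Faigle and Kern [11], Ando [1] showed that the Möbius function of a rooted forest sends each ideal to the antichain of its maximal elements, and that this fails for all other posets. On a forest, therefore, a linear change of coordinates leaves every ideal with at most $w$ nonzero entries. This raises a question. Are submodular functions on a narrow poset easier to minimize than convex functions of $n$ variables, even when the poset is not a forest? We answer it for online minimization.

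An adversary fixes submodular functions $f_1,\dots,f_T:\mathcal I(P)\to[0,1]$ before play begins. A randomized learner, who knows $P$ and $T$, chooses an ideal $I_t$ in round $t$. With *full information* the learner then receives a value oracle for $f_t$. With *bandit feedback* it sees only the number $f_t(I_t)$. Its *regret* is

$$\mathbb E\sum_{t=1}^T f_t(I_t)-\min_{I\in\mathcal I(P)}\sum_{t=1}^T f_t(I). \tag{1.3}$$

Let $R_T^{\rm full}(P)$ and $R_T^{\rm ban}(P)$ denote the infimum, over learners, of the worst-case regret in the two models.

Hazan and Kale [13] introduced these problems for the Boolean lattice. They obtained regret $O(\sqrt{nT})$ with full information and $O(nT^{2/3})$ with bandit feedback.

On a general poset, exponential weights gives full-information regret $O(\sqrt{T\log N})$ (see [7]). However, its first step is to sample a uniformly random ideal, and the associated approximate counting problem is equivalent to that for independent sets in bipartite graphs [9].

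With bandit feedback, treating the ideals as unrelated arms gives $O(\sqrt{NT\log N})$ [2]. Applying bandit convex optimization to the Lovász extension gives $\mathrm{poly}(n)\sqrt T$ up to logarithms, for example $n^{2.5}\sqrt T$ by the method of Lattimore [17]. No general theorem on convex bandits can make this dependence on $n$ sublinear, since linear losses on the $n$-cube already force regret of order $n\sqrt T$ for large $T$ [8].

We prove that, for every poset,

$$\tfrac1{20}\min\{T,\sqrt{nT/w}\}\le R_T^{\rm ban}(P)=O\big(w^{13/2}\sqrt{nT}\,\log^{5/2}(2nT)\big) \tag{1.4}$$

and

$$\tfrac17\min\{T,\sqrt{T\log N}\}\le R_T^{\rm full}(P)\le7\sqrt{T\log N}. \tag{1.5}$$

By (1.1) and (1.4), a distributive lattice behaves like a bandit problem whose number of arms is the *height* of the lattice, up to factors polylogarithmic in $N$ and $T$. For example, $d$-dimensional Monge arrays of side $k$ have $k^d$ entries, but they admit regret $\sqrt{kT}\,(d\log(2kT))^{O(1)}$.

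The upper bound in (1.4) improves on the convex approach when $w$ is small compared with $n$, and it gives nothing new for the Boolean lattice. Its proof uses minimax duality and supplies no efficient learner. The upper bound in (1.5) is attained in polynomial time.

Several ingredients are known. The passage from a one-round information inequality to a regret bound is due to Russo and Van Roy [19] and to Bubeck, Dekel, Koren and Peres [6]. Exploring level sets at geometrically spaced heights follows Lattimore [17]. Our full-information learner is a perturbed leader in the sense of Kalai and Vempala [14], a method that Hazan and Kale [13] also used, with regret $O(n\sqrt T)$. Sparsity of a different kind, a minimizer of small cardinality, was exploited offline by Graur, Jiang and Sidford [12]. The main new tools here are Theorem 2.3 and Lemmas 2.5 and 2.6.

Section 2 develops these tools. Section 3 applies them to prove (1.5) and (1.4). Section 4 treats continuous domains.

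## 2. Möbius functions on chains

In a *rooted forest*, each element $v$ has at most one upper cover $v^+$. The Möbius function $\mu$ of such a poset acts on vectors by $(\mu x)(v)=x(v)-x(v^+)$, where the second term is omitted if $v$ is maximal.

**Proposition 2.1** (Ando [1, Theorem 2.4]): *If $I$ is an ideal of a rooted forest and $\max(I)$ is its set of maximal elements, then $\mu\chi_I=\chi_{\max(I)}$.* □

An arbitrary poset can be turned into a rooted forest in two ways. We can add relations until a single chain remains, or delete relations until disjoint chains remain. We use both.

### 2.1. Linear extensions

Let $\sigma=(v_1,\dots,v_n)$ be a linear extension of $P$, and put $S_k=\{v_1,\dots,v_k\}$ for $0\le k\le n$. For an ideal $J$ define

$$a_J(k)=\chi_J(v_k)-\chi_J(v_{k+1})\in\{0,\pm1\}\qquad(0\le k\le n), \tag{2.1}$$

with the conventions $\chi_J(v_0)=1$ and $\chi_J(v_{n+1})=0$. This is the Möbius transform of $\chi_J$ on the chain $v_0,v_1,\dots,v_n$, and $\sum_k a_J(k)=1$. For $g:\mathcal I(P)\to\mathbb R$ put

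$$g^\sigma(J)=\sum_{k=0}^n a_J(k)g(S_k)=g(\emptyset)+\sum_{k\ge1:\,v_k\in J}\big(g(S_k)-g(S_{k-1})\big). \tag{2.2}$$

**Proposition 2.2** (cf. Edmonds [10]): *If $g$ is submodular, then $g^\sigma(J)\le g(J)$ for every ideal $J$.*

(Proof) For $v_k\in J$, inequality (1.2) applied to $J\cap S_k$ and $S_{k-1}$ gives

$$g(S_k)-g(S_{k-1})\le g(J\cap S_k)-g(J\cap S_{k-1}).$$

The right-hand sides sum to $g(J)-g(\emptyset)$. □

If $J$ is random, the greedy order, by decreasing $\Pr(v\in J)$, satisfies $\mathbb E\,g^\sigma(J)\ge\min g$. But even in width two, $a_J$ may then have $\Omega(n)$ nonzero entries, so that (2.2) is very sensitive to errors in the values $g(S_k)$. The next theorem gives up a little of the greedy value in exchange for sparsity.

**Theorem 2.3:** *Suppose that $P$ has at most $n$ elements and width at most $w$, and put $\lambda=\lceil\log n\rceil+3$. Let $f:\mathcal I(P)\to[0,M]$ be submodular, let $J$ be a random ideal with any distribution, and let $r\ge4$ be an integer. Then some linear extension $\sigma$ satisfies*

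$$\mathbb E\,f^\sigma(J)\ge\min f-\lambda wM/r, \tag{2.3}$$

$$\mathbb E\sum_k a_J(k)^2\le2\lambda w^2r^2. \tag{2.4}$$

(Proof) Put $t(v)=\Pr(v\notin J)$. This function is order preserving, and

$$\Pr(u\in J,\ v\notin J)=t(v)-t(u)\qquad(u\preceq v). \tag{2.5}$$

Divide $[0,1]$ into $r^k$ equal *intervals of depth $k$*. Each is closed on the left, and only the last is closed on the right. Let $L=\lambda-2$, so that $r^{L-1}\ge n^2$.

*Construction.* We define ordered partitions $\Pi_0=(V),\Pi_1,\dots,\Pi_L$ of $V$ into *pieces*. Every union of initial pieces will be an ideal, and the values of $t$ on a piece of $\Pi_k$ will lie in a single interval of depth $k$.

Let $K$ be a piece of $\Pi_k$ with interval $\Theta$. Let $\Theta_1<\dots<\Theta_r$ be the subintervals of $\Theta$ of depth $k+1$. Let $K^1,\dots,K^c$ be the *components* of $K$, meaning the connected components of the comparability graph induced on $K$. To form $\Pi_{k+1}$, replace each such $K$ by the nonempty sets among

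$$K_{ab}=\{v\in K^b\mid t(v)\in\Theta_a\}, \tag{2.6}$$

in lexicographic order of $(a,b)$. Comparable elements of $K$ lie in the same component and are correctly ordered by $t$, so initial unions remain ideals. Let $\sigma$ be any linear extension refining $\Pi_L$.

By induction on $k$, the elements of a chain $C_i$ whose $t$-values lie in a given interval of depth $k$ belong to one piece of $\Pi_k$, and hence to one component of that piece. In particular, the pieces belonging to a given interval have at most $w$ components in total.

*Proof of (2.3).* Write $f(Y\mid B)=f(B\cup Y)-f(B)$ and $X_\theta=\{v\mid t(v)\le\theta\}$. For an ordered partition $\Pi$ as above, let $B_K$ be the union of the pieces preceding $K$, and set

$$\Phi(\Pi)=f(\emptyset)+\int_0^1\sum_{K\in\Pi}f(X_\theta\cap K\mid B_K)\,d\theta. \tag{2.7}$$

Then $\Phi(\Pi_0)=\int_0^1f(X_\theta)\,d\theta\ge\min f$. For the partition into singletons ordered by $\sigma$, the value of $\Phi$ is $\mathbb E\,f^\sigma(J)$. It remains to bound the decrease of $\Phi$ at each refinement.

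Consider the replacement of $K\in\Pi_k$ by the sets (2.6). For $\theta\notin\Theta$, the set $X_\theta\cap K$ is empty or equals $K$, so the integrand is unchanged by telescoping.

For $\theta\in\Theta_a$, put

$$B_a=B_K\cup\bigcup_{a'<a}\bigcup_bK_{a'b},\qquad D_b=\bigcup_{b'<b}K_{ab'},\qquad Y_b=X_\theta\cap K_{ab}.$$

Distinct components are mutually incomparable, so all the sets at which $f$ is evaluated below are ideals. The integrand decreases by

$$\begin{aligned}
f\Big(\bigcup_bY_b\,\Big|\,B_a\Big)-\sum_bf(Y_b\mid B_a\cup D_b)
&\le\sum_b\big[f(Y_b\mid B_a)-f(Y_b\mid B_a\cup D_b)\big]\\
&\le\sum_b\big[f(K_{ab}\mid B_a)-f(K_{ab}\mid B_a\cup D_b)\big]=:e_a.
\end{aligned} \tag{2.8}$$

The first inequality is subadditivity of $f(\cdot\mid B_a)$ on disjoint sets. The second is (1.2) for $B_a\cup K_{ab}$ and $B_a\cup D_b\cup Y_b$.

Now sum $e_a$ over $a$. The subtracted terms telescope to $f(K\mid B_K)$. For the other terms, submodularity gives

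$$f(K_{ab}\mid B_a)\le f\Big(K_{ab}\,\Big|\,B_K\cup\bigcup_{a'<a}K_{a'b}\Big),$$

and these bounds telescope for each fixed $b$. Hence

$$\sum_ae_a\le\sum_{b=1}^cf(K^b\mid B_K)-f(K\mid B_K)\le\sum_{b=1}^c f(B_K\cup K^b)\le cM. \tag{2.9}$$

Thus replacing $K$ decreases $\Phi$ by at most $r^{-k-1}cM$. There are $r^k$ intervals, each with at most $w$ components, so $\Phi(\Pi_k)-\Phi(\Pi_{k+1})\le wM/r$.

Finally, breaking $K\in\Pi_L$ into singletons changes the integrand by at most $(|K|+1)M$, and only on an interval of length $r^{-L}$. The total cost of this step is at most $2nMr^{-L}\le2wM/r$. Since $L+2=\lambda$, we obtain (2.3).

*Proof of (2.4).* Say that $J$ *splits* a set if the set meets both $J$ and $V-J$.

**Claim:** For each $k$, the expected number of split components of pieces of $\Pi_k$ is at most $2w$.

(Proof of Claim) Consider a component that meets $q$ of the chains $C_i$. In each of these $q$ intersections, mark the pair formed by its least and greatest elements. Also mark $q-1$ comparable pairs that join the $q$ intersections into a tree. If the component is split, so is one of its marked pairs.

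At most $2w$ pairs are marked for each of the $r^k$ intervals. By (2.5), each is split with probability at most $r^{-k}$. □

Each component gives rise to at most $r$ pieces of the next partition. Hence, for $k\ge1$, the expected number of split pieces of $\Pi_k$ is at most $2wr$.

The sum $\sum_ka_J(k)^2$ is at most 2 plus the number of split pairs that are consecutive in $\sigma$. Charge each such pair to the deepest piece containing both of its elements. That piece is split.

A piece of depth less than $L$ is divided into at most $rw$ pieces, so it receives at most $rw$ charges.

The pieces of depth $L$ receive at most $n$ charges in total, and none unless some component of depth $L-1$ is split. Spanning trees of these components have fewer than $n$ edges altogether. By (2.5), this event has probability at most $nr^{-(L-1)}\le1/n$.

Therefore

$$\mathbb E\sum_ka_J(k)^2\le3+rw\big(1+2wr(L-1)\big)\le2\lambda w^2r^2.\qquad\square$$

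By a *sublattice* we mean a subfamily of $\mathcal I(P)$ closed under union and intersection.

**Remark 2.4:** Proposition 2.2 and Theorem 2.3 apply, with the same $n$ and $w$, to every nonempty sublattice $\mathcal E$. The sets $S_k$ then form a chain of at most $n+1$ members of $\mathcal E$.

Indeed, $\mathcal E$ is isomorphic to the lattice of ideals of its poset of join-irreducible members. For such a member $X$, choose $v\in X$ outside the unique lower cover of $X$. Then $X$ is the least member of $\mathcal E$ containing $v$. So distinct join-irreducibles receive distinct elements $v$, and those whose elements lie in the same $C_i$ are comparable. This poset thus has at most $n$ elements and width at most $w$. If $|\mathcal E|=1$, both statements are trivial. □

### 2.2. Chain partitions

Put $\ell_i(I)=|I\cap C_i|$. Add a new least element to each $C_i$, and regard the resulting disjoint chains as a rooted forest on a set $\widehat V$. An ideal $I$ of $P$, together with the $w$ new elements, is an ideal of this forest. Let $A(I)$ be its set of maximal elements in the forest.

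The set $A(I)$ has one element in each chain, and this element records $\ell_i(I)$. By Proposition 2.1, the function $I\mapsto x(A(I))$ is modular for every $x\in\mathbb R^{\widehat V}$.

The next lemma says that any ideal can be made a minimizer by a correction on $A(I)$ whose total size is independent of $w$.

**Lemma 2.5:** *Let $g:\mathcal I(P)\to\mathbb R_+$ be submodular and let $I$ be an ideal. There is $z\in\mathbb R_+^{\widehat V}$ with $z(\widehat V)\le2g(I)$ such that $I$ minimizes $J\mapsto g(J)-z(A(J))$.*

(Proof) For $X\subseteq\{1,\dots,w\}$ define

$$h(X)=\min\{g(J)\mid J\in\mathcal I(P),\ J\subseteq I,\ \ell_i(J)=\ell_i(I)\ (i\notin X)\}. \tag{2.10}$$

If $J$ and $J'$ are feasible for $X$ and $X'$, then $J\cap J'$ is feasible for $X\cup X'$ and $J\cup J'$ is feasible for $X\cap X'$. Hence $h$ is submodular. It is also nonnegative and nonincreasing, with $h(\emptyset)=g(I)$.

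The numbers $z_i^-=h(\{1,\dots,i-1\})-h(\{1,\dots,i\})$ are therefore nonnegative and sum to at most $g(I)$. Proposition 2.2, for the Boolean lattice, gives $h(X)\ge g(I)-z^-(X)$.

Replacing $J\subseteq I$ by $J\supseteq I$ in (2.10) gives numbers $z_i^+$ with the corresponding properties. Let $z$ equal $z_i^-+z_i^+$ on the element of $A(I)$ in the $i$th chain, and zero elsewhere.

For an ideal $J$, let $X^-=\{i\mid\ell_i(J)<\ell_i(I)\}$ and $X^+=\{i\mid\ell_i(J)>\ell_i(I)\}$. Then

$$\begin{aligned}
g(J)&\ge g(J\cap I)+g(J\cup I)-g(I)\\
&\ge g(I)-z^-(X^-)-z^+(X^+)\\
&\ge g(I)-z(A(I))+z(A(J)).\qquad\square
\end{aligned}$$

We next cover $\mathcal I(P)$ by a few sublattices, on each of which a given function has only one scale. The proof uses the description of sublattices by pairs of coordinates (cf. Topkis [21]).

**Lemma 2.6:** *Let $f:\mathcal I(P)\to[0,1]$ be submodular with $\min f=0$. Let $0<\varepsilon\le1$ and $\kappa=\lceil\log(w^2/\varepsilon)\rceil$. Then $\mathcal I(P)$ is a union of nonempty sublattices $\mathcal E_0,\dots,\mathcal E_Q$ with $Q\le w^2\kappa$ such that*

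$$\max_{\mathcal E_0}f\le\varepsilon,\qquad\max_{\mathcal E_c}f\le2w^2\min_{\mathcal E_c}f\quad(1\le c\le Q). \tag{2.11}$$

(Proof) For $\tau>0$ and $1\le i,j\le w$, let $\mathcal D_\tau^{ij}$ consist of the ideals $I$ for which some ideal $S$ satisfies

$$f(S)\le\tau,\qquad\ell_i(S)\ge\ell_i(I),\qquad\ell_j(S)\le\ell_j(I). \tag{2.12}$$

We first check that both $\mathcal D_\tau^{ij}$ and its complement are sublattices. For $i=j$, membership depends only on $\ell_i(I)$, so this is clear. For $i\ne j$, membership means $\ell_j(I)\ge\psi(\ell_i(I))$, where

$$\psi(a)=\min\{\ell_j(S)\mid f(S)\le\tau,\ \ell_i(S)\ge a\}$$

and $\min\emptyset=\infty$. The function $\psi$ is nondecreasing, so it commutes with maxima and minima. Hence the inequality and its negation are both preserved by unions and intersections.

The sublattice $\mathcal D_\tau=\bigcap_{i,j}\mathcal D_\tau^{ij}$ contains every $I$ with $f(I)\le\tau$. Conversely, let $I\in\mathcal D_\tau$, with witnesses $S_{ij}$ in (2.12). Then $\bigcap_jS_{ij}$ is contained in $I$ and contains $I\cap C_i$. Thus $I=\bigcup_i\bigcap_jS_{ij}$. A nonnegative submodular function is subadditive under both union and intersection, so $f(I)\le w^2\tau$.

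Take $\mathcal E_0=\mathcal D_{2^{-\kappa}}$, on which $f\le\varepsilon$. As the other sublattices, take the nonempty families

$$\mathcal D_{2\tau}-\mathcal D_\tau^{ij}\qquad(\tau=2^{-1},\dots,2^{-\kappa};\ 1\le i,j\le w).$$

On such a family we have $\tau<f\le2w^2\tau$. Together with $\mathcal E_0$, these families cover $\mathcal D_1=\mathcal I(P)$. □

## 3. Applications

### 3.1. Full information

Fix $\eta>0$. Draw $x\in\mathbb R_+^{\widehat V}$ once, with independent exponential coordinates of mean $1/\eta$. In round $t$, play an ideal $I_t$ minimizing

$$\sum_{s<t}f_s(I)-x(A(I)). \tag{3.1}$$

The function (3.1) is submodular, so it can be minimized over $\mathcal I(P)$ in strongly polynomial time (see [20]). In statements about running time we count oracle calls, arithmetic operations and random draws as single steps.

**Theorem 3.1:** *Let $F^*=\min_I\sum_{t=1}^Tf_t(I)$. The learner (3.1) has regret at most $2\eta T+(4/\eta)\ln N$. Moreover,*

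$$\mathbb E\sum_{t=1}^Tf_t(I_t)\le e^{2\eta}\Big(F^*+\frac{4\ln N}\eta\Big). \tag{3.2}$$

(Proof) Define $I_{T+1}$ by (3.1) as well. Since $I\mapsto A(I)$ is injective, all the minimizers are almost surely unique.

Let $\Omega_t(I)$ be the set of $x\ge0$ for which $I$ minimizes (3.1). Take $z$ from Lemma 2.5 for $g=f_t$ and this $I$. Then $\Omega_t(I)+z\subseteq\Omega_{t+1}(I)$. Translation by $z$ multiplies the probability of a subset of the orthant by $e^{-\eta z(\widehat V)}\ge e^{-2\eta}$. Hence $\Pr(I_{t+1}=I)\ge e^{-2\eta}\Pr(I_t=I)$ for every $I$, and

$$\mathbb E\,f_t(I_{t+1})\ge e^{-2\eta}\,\mathbb E\,f_t(I_t)\ge\mathbb E\,f_t(I_t)-2\eta. \tag{3.3}$$

Put $f_0(I)=-x(A(I))$. As in [14], induction on $T$ gives $\sum_{t=0}^Tf_t(I_{t+1})\le\min_I\sum_{t=0}^Tf_t(I)$. Since $x\ge0$, it follows that

$$\sum_{t=1}^Tf_t(I_{t+1})\le F^*+\max_Ix(A(I)). \tag{3.4}$$

For each $I$ we have $\mathbb E\,e^{\eta x(A(I))/2}=2^w\le N$. By Jensen's inequality,

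$$\mathbb E\max_Ix(A(I))\le\frac2\eta\ln\sum_I\mathbb E\,e^{\eta x(A(I))/2}\le\frac{4\ln N}\eta. \tag{3.5}$$

Both assertions follow from (3.3)–(3.5). □

For the lower bound we need the central element theorem.

**Theorem 3.2** (Linial and Saks [18]): *Every nonempty finite poset has an element that belongs to at least $1/6$ and at most $5/6$ of its ideals.* □

**Theorem 3.3:** *For every $P$ and $T\ge1$,*

$$\tfrac17\min\{T,\sqrt{T\log N}\}\le R_T^{\rm full}(P)\le7\sqrt{T\log N}.$$

*The upper bound is attained in time polynomial in $n$ and $T$, without knowledge of $N$.*

(Proof) (Upper bound:) Run a copy of (3.1) with $\eta=\sqrt{k/T}$ for each $k=1,2,4,\dots,2^{\lceil\log n\rceil}$. Since $1\le\log N\le n$, one copy has $\log N\le k\le2\log N$. By Theorem 3.1 its regret is at most $(2\sqrt2+4\ln2)\sqrt{T\log N}$.

Choose among the copies by exponential weights. For $m$ copies this adds at most $\sqrt{(T/2)\ln m}$ to the expected regret [7, Theorem 2.2]. Here $m\le n+1\le N$, so the total is less than $7\sqrt{T\log N}$.

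(Lower bound:) We use the epoch construction of Ben-David, Pál and Shalev-Shwartz [5]. Put $d=\min\{T,\lceil\log_6N\rceil\}$ and $k=\lfloor T/d\rfloor$. The adversary maintains an interval $[B,B']$ of $\mathcal I(P)$, initially the whole lattice. Its members correspond to the ideals of the poset induced on $B'-B$.

In each of $d$ epochs, choose an element $v$ of this poset by Theorem 3.2. For $k$ rounds use the modular losses $f_t(I)=|\chi_I(v)-b_t|$, where the $b_t$ are independent fair bits. Then retain the ideals for which $\chi_I(v)$ is the majority bit, breaking ties arbitrarily. These again form an interval.

Before epoch $j\le d$, at least $N/6^{j-1}>1$ ideals remain, so the construction is possible. Use zero losses in any leftover rounds. The sequence of losses is independent of the learner.

The learner's expected loss is $k/2$ per epoch. A sum of $k$ independent random signs has expected absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. So an ideal surviving all epochs has expected loss at most $k/2-\sqrt{k/8}$ per epoch. Since $k\ge T/(2d)$, the expected regret is at least

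$$d\sqrt{k/8}\ge\tfrac14\sqrt{dT}\ge\tfrac17\min\{T,\sqrt{T\log N}\}.\qquad\square$$

### 3.2. Bandit feedback

Put $\lambda=\lceil\log n\rceil+3$, $\kappa=\lceil\log(w^2T)\rceil$ and

$$\Lambda=128\,(n+1)\,\lambda^3(\kappa+1)\,w^{12}. \tag{3.6}$$

The following lemma says that in each round a Bayesian learner can keep its regret small relative to what it learns about the best ideal.

**Lemma 3.4:** *Let $(g,J)$ be a random pair with finite support, where $g:\mathcal I(P)\to[0,1]$ is submodular and $J$ is an ideal. Put $\bar g=\mathbb E\,g$, $g_J=\mathbb E[g\mid J]$ and $\Delta_J=g_J-\bar g$. Then some probability distribution $\pi$ on $\mathcal I(P)$ satisfies*

$$\sum_I\pi(I)\bar g(I)-\mathbb E\,g(J)\le\frac1T+\Big(\Lambda\sum_I\pi(I)\,\mathbb E\,\Delta_J(I)^2\Big)^{1/2}. \tag{3.7}$$

(Proof) The functions $\bar g$ and $g_J$ are submodular. Let $m=\min\bar g$ and $f=\bar g-m$. Apply Lemma 2.6 to $f$ with $\varepsilon=1/T$, and assign each ideal to one class $c$ such that $\mathcal E_c$ contains it.

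Let $q_c$ be the probability that $J$ is in class $c$, and discard the classes with $q_c=0$. At most $w^2(\kappa+1)$ classes remain. Put

$$M_c=\max_{\mathcal E_c}f,\qquad\alpha=\frac1{4w^2},\qquad s=32\lambda^3w^8.$$

For each $c$, apply Theorem 2.3 and Remark 2.4 to $\mathcal E_c$, using the conditional distribution of $J$ and $r=4\lambda w^3$. We obtain an order $\sigma_c$, whose sets $S_k$ form a chain $\mathcal C_c\subseteq\mathcal E_c$ of at most $n+1$ ideals, such that

$$\mathbb E\Big[\sum_ka_J(k)^2\,\Big|\,c\Big]\le s,\qquad
\mathbb E[f^{\sigma_c}(J)\mid c]\ge\min_{\mathcal E_c}f-\alpha M_c\ge\alpha M_c-\frac1T. \tag{3.8}$$

The last inequality follows from (2.11). For $c\ge1$ we have $\min_{\mathcal E_c}f\ge2\alpha M_c$, and for $c=0$ we have $2\alpha M_0\le1/T$.

If $J$ is in class $c$, then Proposition 2.2 and $\sum_ka_J(k)=1$ give

$$g_J(J)\ge g_J^{\sigma_c}(J)=m+f^{\sigma_c}(J)+\sum_ka_J(k)\Delta_J(S_k).$$

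Let $W_c=\mathbb E\big[\sum_{S\in\mathcal C_c}\Delta_J(S)^2\mid c\big]$. Take expectations and use $\mathbb E\,g(J)=\mathbb E\,g_J(J)$. By (3.8) and the Cauchy–Schwarz inequality,

$$\mathbb E\,g(J)\ge m+\alpha\sum_cq_cM_c-\frac1T-\sum_cq_c\sqrt{sW_c}. \tag{3.9}$$

Define $\pi$ as follows. With probability $1-\alpha$, choose a minimizer of $\bar g$. With probability $\alpha q_c$, choose a uniformly random member of $\mathcal C_c$. Then $\sum_I\pi(I)\bar g(I)\le m+\alpha\sum_cq_cM_c$. By (3.9), the left-hand side of (3.7) is at most

$$\frac1T+\sum_cq_c\sqrt{sW_c}\le\frac1T+\Big(sw^2(\kappa+1)\sum_cq_c^2W_c\Big)^{1/2}. \tag{3.10}$$

On the other hand,

$$\sum_I\pi(I)\,\mathbb E\,\Delta_J(I)^2\ge\sum_c\frac{\alpha q_c}{n+1}\sum_{S\in\mathcal C_c}\mathbb E\,\Delta_J(S)^2\ge\frac\alpha{n+1}\sum_cq_c^2W_c. \tag{3.11}$$

Since $\Lambda=sw^2(\kappa+1)(n+1)/\alpha$, inequalities (3.10) and (3.11) give (3.7). □

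**Theorem 3.5:** *For every $P$ and $T\ge1$,*

$$\tfrac1{20}\min\{T,\sqrt{nT/w}\}\le R_T^{\rm ban}(P)\le1+8w^6\sqrt{(n+1)\lambda^3(\kappa+1)\,T\ln N}. \tag{3.12}$$

*In particular, (1.4) holds.*

(Proof) (Lower bound:) Some chain $C$ of $P$ has at least $n/w$ elements. Every function of $|I\cap C|$ is modular, and $|I\cap C|$ takes all values from $0$ to $|C|$. Thus the game contains the adversarial bandit problem with $|C|+1$ arms. With $k\ge2$ arms, the minimax regret is at least $\frac1{20}\min\{T,\sqrt{kT}\}$ [2, Theorem 5.1].

(Upper bound:) We consider learners that replace the observation $f_t(I_t)$ by a random bit $Y_t$ with that mean, and use only these bits. There are finitely many deterministic rules for choosing ideals from past bits.

Each loss sequence determines a vector of regrets, with one entry per rule. These vectors form a bounded subset of a finite-dimensional space. Apply von Neumann's minimax theorem to arbitrarily fine finite nets of this set. It then suffices to bound the expected regret when $(f_1,\dots,f_T)$ is drawn from an arbitrary finitely supported prior known to the learner.

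Fix such a prior, and let $J$ be a minimizer of $\sum_tf_t$, with ties broken by a fixed rule. In round $t$, apply Lemma 3.4 to the conditional distribution of $(f_t,J)$ given the past choices and bits. Draw $I_t$ from the resulting distribution $\pi_t$, using fresh randomness.

Let $U_t=\sum_I\pi_t(I)\,\mathbb E\,\Delta_J(I)^2$, computed under this conditional distribution. Summing (3.7) over $t$ and applying Jensen's inequality, the expected regret is at most

$$1+\Big(\Lambda T\sum_{t=1}^T\mathbb E\,U_t\Big)^{1/2}. \tag{3.13}$$

Given the past and $I_t=I$, the bit $Y_t$ has mean $\bar g(I)$. Given $J$ as well, it has mean $g_J(I)$. By Pinsker's inequality, the mutual information between $J$ and $(I_t,Y_t)$ given the past is at least $2\,\mathbb E\,U_t$.

By the chain rule, these mutual informations sum to at most the entropy of $J$, which is at most $\ln N$. So (3.13) is at most $1+\sqrt{\Lambda T(\ln N)/2}$, which is the upper bound in (3.12). Finally, $\ln N\le w\ln(n+1)$ gives (1.4). □

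## 4. Continuous domains

A function $H$ on $[0,1]^d$ is *submodular* if $H(x)+H(y)\ge H(x\vee y)+H(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Such a function need not be convex. Offline minimization of these functions was studied by Bach [4] and by Axelrod, Liu and Sidford [3].

**Corollary 4.1:** *Let $G\ge1$ be known to the learner. Suppose that the losses $H_1,\dots,H_T:[0,1]^d\to[0,1]$ are fixed in advance, submodular, and $G$-Lipschitz in the maximum norm.*

(i) *With full information, regret $O\big(\sqrt{dT\log(2GT)}\big)$ is attainable in time polynomial in $d$, $G$ and $T$.*

(ii) *With bandit feedback, there exists a learner with regret*

$$O\big(d^{14/3}\,G^{1/3}\,T^{2/3}\log^{5/2}(2dGT)\big). \tag{4.1}$$

(Proof) Restrict play to $\{0,1/k,\dots,1\}^d$. This adds at most $GT/k$ to the regret. The grid is the lattice of ideals of $d$ disjoint chains, with $n=dk$, $w=d$ and $N=(k+1)^d$.

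For (i), apply Theorem 3.3 with $k=\lceil G\sqrt T\rceil$.

For (ii), Theorem 3.5 gives regret

$$O\big(d^7\sqrt{kT}\log^{5/2}(2dkT)\big)+GT/k.$$

If $G^2T\ge d^{14}$, take $k=\lceil(G^2T/d^{14})^{1/3}\rceil$. Otherwise $T<d^{14}$, and (4.1) follows from the trivial bound $T$. □

Every function of one variable is submodular, so Kleinberg's lower bound [15] for $d=1$ shows that the exponent $2/3$ in (4.1) cannot be lowered. For general Lipschitz bandits in $d$ dimensions, the optimal exponent is $(d+1)/(d+2)$ [16]. Submodularity therefore removes the dimension from the exponent.

We have not determined the right power of $w$ in (1.4). It also remains open whether a bound of that form can be attained in polynomial time.
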